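\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2.5cm,right=2.2cm,top=2cm,bottom=2.5cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\bT}{\mathbb T}
\newcommand{\T}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\bV}{\mathbf V}
\newcommand{\bM}{\mathbf M}
\newcommand{\bH}{\mathbf H}
\newcommand{\bL}{\mathbf L}
\newcommand{\M}{\mathrm M}
\newcommand{\sK}{\mathsf K}
\newcommand{\sC}{\mathsf C}
\newcommand{\dx}{\,\mathrm dx}
\newcommand{\ds}{\,\mathrm ds}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
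\newcommand{\vk}{von K\'arm\'an}

\title{Density of spurious Morley solutions of the \vk\ equations\\ and non-convergence of the discrete optimal control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Morley finite element method with the elementwise \vk\ bracket approximates regular solutions of the \vk\ equations at optimal order. This article studies the set of \emph{all} solutions of the scheme. For every polygon and every load, shape-regular and quasi-uniform triangulations are constructed on which the exact discrete solutions become dense in $L^2$, and in $W^{1,p}_0$ for all $p<2$. The triangulations depend on the load and arise from given ones by subdividing a few elements. The exponent is sharp: on any shape-regular triangulations, discrete solutions that are bounded in a broken $W^{1,p}$ norm with $p>2$ accumulate only at exact solutions. On the constructed triangulations, the global minimisers of the discrete distributed control problem reach every desired state, in the limit, with the cheapest admissible control. The discrete optimal values therefore have a wrong limit unless that control already produces the desired state. An energy constraint restores convergence if some global optimum is regular.
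\end{abstract}

\noindent{\bf Keywords:} \vk\ equations, distributed control, Morley FEM, spurious solutions, density, global minimisers, non-convergence

\section{Introduction}

\subsection*{Problem formulation}

Let $\Omega\subset\R^2$ be a bounded polygonal Lipschitz domain and let $\omega\subset\Omega$ be a polygonal subdomain. The control problem of Chowdhury, Dond, Nataraj and Shylaja \cite{CDNS} for a clamped plate with displacement $\psi_1$ and Airy stress function $\psi_2$ reads
\begin{subequations}\label{ocp}
\begin{align}
&\min_{u\in U_{ad}}\ \cJ(\Psi,u):=\frac12\|\Psi-\Psi_d\|^2+\frac\alpha2\|u\|^2_{L^2(\omega)}\quad\text{subject to}\\
&\Delta^2\psi_1=[\psi_1,\psi_2]+f+\mathcal Cu,\qquad \Delta^2\psi_2=-\tfrac12[\psi_1,\psi_1],\qquad \Psi=(\psi_1,\psi_2)\in H^2_0(\Omega)^2.\label{state}
\end{align}
\end{subequations}
The data are $f\in L^2(\Omega)$, $\Psi_d\in L^2(\Omega)^2$, $\alpha>0$ and real numbers $u_a\le u_b$. The set $U_{ad}$ consists of all $u\in L^2(\omega)$ with $u_a\le u\le u_b$, the operator $\mathcal C$ extends by zero, and $[\psi,\chi]=\operatorname{cof}(D^2\psi):D^2\chi$. The discrete problem of \cite{CDNS} uses Morley states and piecewise constant controls, and evaluates the bracket on each triangle. The question addressed here is whether its minimisers approximate those of \eqref{ocp} as the mesh-size tends to zero.

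\subsection*{Motivation}

The {\bf error analysis} of the \vk\ equations is local. In the tradition of \cite{Brezzi,BRR}, a regular solution is fixed and a nearby discrete solution is constructed. For the Morley scheme, this gives quasi-best approximation and {\it a posteriori} estimates \cite{CMN} and optimal adaptive rates \cite{CN}; a modified scheme is studied in \cite{DGNS}. The work on the control problem \cite{MNR,CNS,CDNS} follows \cite{CMR} and concerns discrete local minimisers near a given regular local minimiser. The constants in these results depend on the mesh only through shape regularity.

\medskip
\noindent The {\bf discrete control problem}, however, minimises over all solutions of the discrete state equation. For conforming elements this causes no harm, because the symmetry of $\int_\Omega[\psi,\chi]\varphi\dx$ in its three arguments bounds the energy of every discrete solution. For Morley functions this symmetry is lost, as noted in \cite{CDNS}. The distant part of the feasible set is then not covered by the local theory. Global arguments for Morley elements have recently been given for a modified energy-conserving scheme in the dynamic case \cite{CNRY} and for minimisers of a different plate energy \cite{blend}. They do not treat \eqref{ocp}.

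\medskip
\noindent {\bf Spurious solutions} of discretised nonlinear boundary value problems have been known for a long time \cite{BD,PSS}. One might expect them to be too large to compete in a tracking problem. It is shown below that they can instead approximate every function. This resembles the flexibility of very weak solutions of the Monge--Amp\`ere equation \cite{LP}. Here the effect is created entirely by the discretisation: it occurs for the unloaded plate, whose only equilibrium is zero. No result of this kind appears to be known for a finite element method.

\subsection*{Contributions}

The results concern the scheme of \cite{CMN,CN,CDNS} and are the following.
\begin{itemize}
\item {\it Density} (Theorem \ref{thm.density}). Let a load and a shape-regular sequence of triangulations with mesh-size tending to zero be given. A few elements can be subdivided, in a way that depends on the load and preserves shape regularity and quasi-uniformity, so that every pair in $L^2(\Omega)^2$ is a limit of exact discrete solutions. The same holds in $W^{1,p}_0(\Omega)^2$ for $p<2$.
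\item {\it Non-convergence} (Theorem \ref{thm.control}). Let $u_0$ be the admissible control of least norm. On the triangulations constructed for the load $f+\mathcal Cu_0$, the discrete global minimisers converge to $(\Psi_d,u_0)$ for all $\Psi_d$ and $\alpha$. This includes arbitrarily small smooth data.
\item {\it Sharpness and a remedy} (Theorem \ref{thm.rigid}, Corollary \ref{cor.remedy}). On all shape-regular triangulations, a bound in $W^{1,p}$ with $p>2$ excludes spurious limits. So does smallness of the jump part of the estimator in \cite{CDNS}. With an energy constraint, the discrete optimal values converge correctly if some global minimiser is regular.
\end{itemize}
The proof of density rests on a discrete solution for zero load that is supported in one subdivided triangle (Theorem \ref{thm.cell}). Moving the interior vertices of this cell makes it exert arbitrary small forces on its neighbours. The scheme is scale invariant, so a sufficiently small copy of the cell can exert any prescribed point load while its angles stay essentially fixed.

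The local error estimates quoted above are not contradicted, since the constructed solutions are far from the exact ones in the energy norm. Nothing is claimed about spurious solutions on uniformly refined or bisection meshes, or for the cofactor form of the nonlinearity used in \cite{CNS}.

\subsection*{Organisation}

Section \ref{sec.form} fixes the formulations and collects tools. Section \ref{sec.rigid} gives the convergence criteria. The cell is constructed in Section \ref{sec.cell} and is applied in Section \ref{sec.density}. One explicit computation is placed in the Appendix.

\subsection*{Notations}

The $L^2(\Omega)$ inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. The Euclidean and Frobenius norms are $|\cdot|$, and $\|\Phi\|_\infty$ is the essential supremum of $|\Phi|$. A bold letter denotes the product of a space with itself. Derivatives are taken elementwise, $\tn{\cdot}:=\|D^2\cdot\|$, and $\|\cdot\|_{1,p,h}$ is the broken $W^{1,p}$ norm. A subscript $K$ restricts a norm or form to $K$. A triangle $K$ has diameter $h_K$ and centroid $x_K$. The quadratic polynomials are denoted by $\cP_2$, and $\Pi_0$ is the $L^2$ projection onto piecewise constants. The set $\bT(\vartheta)$ contains the conforming triangulations of $\Omega$ whose angles are at least $\vartheta>0$, and $h=h(\T)$ is the largest diameter in $\T$. Unless stated otherwise, constants in $\lesssim$ depend only on $\Omega$ and $\vartheta$.

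\section{Weak and Finite Element Formulations}\label{sec.form}

\subsection{Weak formulation}

Let $V:=H^2_0(\Omega)$ and $a(\psi,\varphi):=\int D^2\psi:D^2\varphi\dx$. For piecewise $H^2$ pairs $\Psi=(\psi_1,\psi_2)$ and $\Phi=(\varphi_1,\varphi_2)$, set $A(\Psi,\Phi):=a(\psi_1,\varphi_1)+a(\psi_2,\varphi_2)$ and
\[
\cB(\Psi):=\big([\psi_1,\psi_2],\,-\det D^2\psi_1\big),\qquad N(\Psi;\Phi):=A(\Psi,\Phi)-\int\cB(\Psi)\cdot\Phi\dx .
\]
The elementary inequality $st+s^2/4\le(s+t)^2/3$ gives
\begin{equation}\label{Bbound}
|\cB(\Psi)|\le|D^2\Psi|^2/\sqrt3 .
\end{equation}
An \emph{exact solution} for the load $g\in L^2(\Omega)$ is a pair $\Psi\in\bV$ with $N(\Psi;\Phi)=(g,\varphi_1)$ for all $\Phi\in\bV$. Such solutions exist \cite{Knightly}, and the minimum $j$ in \eqref{ocp} is attained \cite{CDNS}. The form $\int[\psi,\chi]\varphi\dx$ is fully symmetric on $V$, so the test function $(\psi_1,2\psi_2)$ yields
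\begin{equation}\label{energy}
\tn{\psi_1}^2+2\tn{\psi_2}^2=(g,\psi_1).
\end{equation}
Any $\Phi\in\bV$ for which $DN(\Phi):\bV\to\bV'$ is an isomorphism is called \emph{regular}.

\subsection{Discrete formulation}

A Morley function is a piecewise quadratic with single-valued vertex values and single-valued normal derivatives at the edge midpoints. These are its degrees of freedom. The space $V_\M=V_\M(\T)$ consists of the Morley functions whose degrees of freedom vanish on $\partial\Omega$. The set of discrete solutions is
\[
\Sigma(\T,g):=\{\Psi\in\bV_\M:\ N(\Psi;\Phi)=(g,\varphi_1)\text{ for all }\Phi\in\bV_\M\}.
\]
Whenever controls occur, $\T$ is assumed to resolve $\omega$, and $U_{h,ad}$ denotes the piecewise constants in $U_{ad}$. The discrete control problem of \cite{CDNS} is
\begin{equation}\label{docp}
j(\T):=\min\{\cJ(\Psi,u):\ u\in U_{h,ad},\ \Psi\in\Sigma(\T,f+\mathcal Cu)\}.
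\end{equation}
The feasible set is closed in a finite-dimensional space on which $\cJ$ is coercive. Hence the minimum is attained if this set is non-empty.

\subsection{Auxiliary results}

The jump part of the error estimator is $\eta(v)^2:=\sum_Eh_E\|[D^2v]_E\tau_E\|^2_{L^2(E)}$. The sum runs over all edges $E$, with length $h_E$ and unit tangent $\tau_E$. On boundary edges the jump means the trace.

\begin{lem}[Interpolation and companion operators {\cite[Lemmas 2.2, 2.3, 2.5]{CN}}]\label{lem.tools}
For $\T\in\bT(\vartheta)$, the Morley interpolation $I_\M:V\to V_\M$ has a linear right inverse $J:V_\M\to V$, and
\begin{itemize}
\item[(a)] $D^2I_\M v=\Pi_0D^2v$ and $\|v-I_\M v\|_\infty\lesssim h\tn v$ for $v\in V$;
\item[(b)] $\tn{v-Jv}\lesssim\eta(v)\lesssim\tn v$ and $\|v-Jv\|_\infty\lesssim h\tn v$ for $v\in V_\M$;
\item[(c)] $\|v\|_\infty+\|v\|_{1,2,h}\lesssim\tn v$ for $v\in V+V_\M$.
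\end{itemize}
\end{lem}

\noindent The maximum norm bounds in $(a)$ and $(b)$ follow from the elementwise estimates in \cite{CN} and the scaled embedding $H^2(K)\subset L^\infty(K)$.

\begin{lem}[Compactness]\label{lem.compact}
Let $\T_n\in\bT(\vartheta)$ with $h(\T_n)\to0$, and let $v_n\in V_\M(\T_n)$ be bounded in $\tn\cdot$. Then there is $v\in V$ such that, along a subsequence, $\|v_n-v\|_\infty\to0$ and $D^2v_n\rightharpoonup D^2v$ in $L^2$.
\end{lem}
\begin{proof}
A subsequence of $Jv_n$ converges weakly in $V$, hence uniformly. The claim follows from Lemma \ref{lem.tools}, since $D^2v_n=\Pi_0D^2Jv_n$ and $\Pi_0$ tends strongly to the identity.
\end{proof}

The next lemma is the standard local theory \cite{BRR,CMN}, stated for general right-hand sides in both equations.

\begin{lem}[Local solvability]\label{lem.local}
Let $\Phi\in\bV$ be regular. There are $h_0,\varepsilon_0,C>0$, depending on $\Phi$ and $\vartheta$, with the following property. Let $\T\in\bT(\vartheta)$ with $h\le h_0$, and let $L\in\bV_\M'$ satisfy $\varepsilon:=\|N(I_\M\Phi)-L\|_{\bV_\M'}\le\varepsilon_0$. Then $N(\Psi)=L$ has exactly one solution $\Psi\in\bV_\M$ with $\tn{\Psi-I_\M\Phi}\le C\varepsilon_0$, and this solution satisfies $\tn{\Psi-I_\M\Phi}\le C\varepsilon$. Moreover,
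\begin{equation}\label{consistent}
\|N(I_\M\Phi;\cdot)-N(\Phi;J\cdot)\|_{\bV_\M'}\to0\quad\text{as }h\to0,\text{ uniformly in }\bT(\vartheta).
\end{equation}
\end{lem}
\begin{proof}
Suppose that $h(\T_n)\to0$, $\tn{\Xi_n}=1$ and $DN(I_\M\Phi)\Xi_n\to0$ in $\bV_\M(\T_n)'$. Let $\Xi$ be a limit from Lemma \ref{lem.compact}. Tests with $I_\M\Theta$ for $\Theta\in\bV$ give $DN(\Phi)\Xi=0$, so $\Xi=0$. The test with $\Xi_n$ then gives $1\le o(1)+C\tn\Phi\|\Xi_n\|_\infty\to0$, which is impossible. Thus $DN(I_\M\Phi)^{-1}$ is uniformly bounded for small $h$. The quadratic part of $N$ is uniformly bounded by Lemma \ref{lem.tools}$(c)$, and the contraction principle proves the first assertion. For $\Theta\in\bV_\M$, Lemma \ref{lem.tools}$(a)$ gives $A(I_\M\Phi,\Theta)=A(I_\M\Phi,J\Theta)$. Together with $\tn{\Phi-I_\M\Phi}\to0$ and $\|\Theta-J\Theta\|_\infty\lesssim h\tn\Theta$, this proves \eqref{consistent}.
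\end{proof}

A \emph{subdivision} $\cS$ of a triangle $K$ is a conforming triangulation of $K$ with no vertices on $\partial K$ other than the corners. Let $M(\cS)$ be the space of all Morley functions on $\cS$, and let $M_0(\cS)$ be the subspace on which the six boundary degrees of freedom vanish. Functions in $M_0(\cS)$ are extended by zero.

\begin{lem}[Subdivisions]\label{lem.sub}
It holds that $M(\cS)=\cP_2\oplus M_0(\cS)$, and $\int_KD^2z\dx=0$ for $z\in M_0(\cS)$. If an element $K$ of a triangulation is replaced by $\cS$, the new Morley space is the $a$-orthogonal direct sum of the old one and $M_0(\cS)$.
\end{lem}
\begin{proof}
The six boundary degrees of freedom are unisolvent for $\cP_2$. For $z\in M_0(\cS)$, the integral of $\nabla z$ over each edge is single-valued and vanishes on $\partial K$. Elementwise integration gives $\int_KD^2z\dx=0$. Orthogonality follows because the old functions have constant Hessians on $K$.
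\end{proof}

Finally, let $K$ be the image of $\widehat K$ under a similarity with ratio $r$, and let a hat denote composition with this map. Both terms of $N$ contain four derivatives, and therefore
\begin{equation}\label{scale}
N_K(\Psi;\Phi)=r^{-2}N_{\widehat K}(\widehat\Psi;\widehat\Phi).
\end{equation}

\section{Convergence criteria}\label{sec.rigid}

This section identifies conditions that exclude spurious limits on arbitrary shape-regular triangulations.

\begin{thm}[Exclusion of spurious limits]\label{thm.rigid}
Let $\T_n\in\bT(\vartheta)$ with $h(\T_n)\to0$, let $g_n\rightharpoonup g$ in $L^2(\Omega)$, and let $\Psi_n\in\Sigma(\T_n,g_n)$. If $\tn{\Psi_n}$ is bounded, then a subsequence converges in $\tn\cdot$ to an exact solution for the load $g$. Each of the following conditions implies that $\tn{\Psi_n}$ is bounded:
\begin{itemize}
\item[(a)] $\limsup\|\Psi_n-\Phi\|_\infty<\sqrt3$ for some $\Phi\in C(\overline\Omega)^2$ that vanishes on $\partial\Omega$;
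\item[(b)] $\|\Psi_n\|_{1,p,h}$ is bounded for some $p>2$;
\item[(c)] $\eta(\Psi_n)\le c_0$, where $c_0>0$ depends only on $\Omega$ and $\vartheta$.
\end{itemize}
\end{thm}
\begin{proof}
For $\Phi\in\bV$, the test function $\Xi_n:=\Psi_n-I_\M\Phi$ and \eqref{Bbound} give
\begin{equation}\label{test}
A(\Psi_n,\Xi_n)\le\big(\tn{\Psi_n}^2/\sqrt3+\|g_n\|_{L^1(\Omega)}\big)\|\Xi_n\|_\infty .
\end{equation}
If $\tn{\Psi_n}$ is bounded, let $\Phi$ be a limit from Lemma \ref{lem.compact}. Then $\|\Xi_n\|_\infty\to0$ and $A(I_\M\Phi,\Xi_n)\to0$, so \eqref{test} shows $\tn{\Xi_n}\to0$. Passing to the limit with interpolated test functions proves that $\Phi$ is an exact solution.

In $(a)$, it may be assumed by density that $\Phi\in\bV$. The quadratic term on the right-hand side of \eqref{test} can then be absorbed, which bounds $\tn{\Psi_n}$.

In $(b)$, scaling shows that the continuous piecewise affine vertex interpolant of $\Psi_n$ is bounded in $W^{1,p}_0(\Omega)^2$ and differs from $\Psi_n$ by $O(h^{1-2/p})$ in the maximum norm. By Morrey's embedding, every subsequence has a further subsequence that satisfies $(a)$.

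In $(c)$, the test function $(\psi_1,2\psi_2)$ for $\Psi_n=(\psi_1,\psi_2)$ gives \eqref{energy} with the additional term $\int([\psi_1,\psi_2]\psi_1-[\psi_1,\psi_1]\psi_2)\dx$. This term vanishes when $\Psi_n$ is replaced by $J\Psi_n$. By Lemma \ref{lem.tools} it is therefore $\lesssim\eta(\Psi_n)\tn{\Psi_n}^2$, and it can be absorbed.
\end{proof}

\begin{cor}[Convergence under an energy constraint]\label{cor.remedy}
Suppose that \eqref{ocp} has a global minimiser $(\bar\Psi,\bar u)$ with regular $\bar\Psi$. Add the constraint $\tn\Psi\le R$ to \eqref{docp}, where $R>\tn{\bar\Psi}$. For $\T_n\in\bT(\vartheta)$ with $h(\T_n)\to0$, the resulting optimal values converge to $j$. Every sequence of minimisers has a subsequence that converges in $\tn\cdot+\|\cdot\|_{L^2(\omega)}$ to a global minimiser of \eqref{ocp}.
\end{cor}
\begin{proof}
Lemma \ref{lem.local} provides discrete states for the controls $\Pi_0\bar u$ that converge to $\bar\Psi$. Hence the upper limit of the optimal values is at most $j$. Along a subsequence of minimisers, the controls converge weakly and the states converge by Theorem \ref{thm.rigid}. The limit is feasible for \eqref{ocp}, and it is optimal by lower semicontinuity. Thus the values converge, and so do the norms of the controls.
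\end{proof}

\noindent A suitable $R$ can be computed from the data by \eqref{energy}.

\section{A compactly supported discrete solution}\label{sec.cell}

The result of this section is Theorem \ref{thm.cell}; its proof follows two lemmas. Fix an equilateral triangle $\widehat K$. For subdivisions $\cS(\mu)$ of $\widehat K$ with a fixed connectivity, let $\mu$ collect the coordinates of the interior vertices, and identify $Z\in\bM_0(\cS(\mu))$ with its degrees of freedom. Let $\cR(\mu,Z)$ be the vector of the numbers $N_{\widehat K}(Z;\Phi)$, where $\Phi$ runs through the nodal basis of $\bM(\cS(\mu))$. The twelve boundary basis functions are included.

\begin{thm}[{\bf The cell}]\label{thm.cell}
There are a subdivision $\cS(\mu_*)$ of $\widehat K$ and a non-zero $Z_*\in\bM_0(\cS(\mu_*))$ such that $\cR(\mu_*,Z_*)=0$ and $D\cR(\mu_*,Z_*)$ is surjective.
\end{thm}

Two effects are combined. A pair of thin triangles sustains a discrete solution that acts on its surroundings as a point load $(F,Q)$, always with $Q>0$. A pattern of alternating loads $F$ produces a displacement with $\int\det D^2w\dx>0$, which is impossible in $H^2_0$. This second effect compensates for the positive loads $Q$.

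\subsection{Point loads generated by two thin triangles}

\begin{lem}[A point load]\label{lem.needle}
There is $\varrho>0$ with the following property. Let $\lambda^0=(F^0,Q^0)$ satisfy $|F^0|>\varrho Q^0>0$, and let $R>0$. Then there are a neighbourhood $\Lambda$ of $\lambda^0$ and $r_0,C>0$ such that, for every equilateral triangle $K$ with $h_K\le r_0$, every $\lambda\in\Lambda$ and every $P\in\cP_2\times\cP_2$ with $\tn P_K\le R$, there exist a subdivision $\cS$ of $K$ and $Y\in\bM_0(\cS)$ with the properties below. They depend smoothly on $(\lambda,D^2P)$, and the connectivity of $\cS$ is fixed.
\begin{itemize}
\item[(a)] $N_K(P+Y;\Phi)=0$ for all $\Phi\in\bM_0(\cS)$. The derivative of these equations with respect to $Y$ and the interior vertices is surjective.
\item[(b)] For all $q\in\cP_2\times\cP_2$,
\[
N_K(P+Y;q)=N_K(P;q)-\lambda\cdot q(x_K)+E_K(\lambda,P;q).
\]
The remainder $E_K$ and its first derivatives in $(\lambda,P)$, with $P$ measured by $\tn\cdot_K$, are bounded by $Ch_K\|q\|_{W^{1,\infty}(K)}$.
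\end{itemize}
\end{lem}

\begin{proof}
{\bf Step 1 (the limit equations).} For $\epsilon>0$ and small $|\gamma|$, put
\[
e_1=(\tfrac12,0),\quad e_2=\frac{(\gamma,1)}{2\epsilon},\quad n_1=(0,1),\quad n_2=\frac{(1,-\gamma)}{\sqrt{1+\gamma^2}},\quad d=(1,1).
\]
For small $\delta>0$, join the point $\delta d$ to the corners of $T:=\operatorname{conv}\{0,e_1,e_2\}$. This subdivides $T$ into two thin triangles $T_i=\operatorname{conv}\{0,e_i,\delta d\}$, $i=1,2$, and a third triangle $T_3$. The areas are $|T_i|=\delta m_i|e_i|^2$ with
\[
m_1=1,\qquad m_2=\epsilon\,\frac{1-\gamma}{1+\gamma^2}.
\]
The space $M_0$ of this subdivision is four-dimensional and is denoted by $W$. Its elements $y$ are parametrised by $\xi,\kappa\in\R^2$ through
\[
y(x)=\tfrac12x\cdot\sigma_i(x-e_i)\ \text{ on }T_i,\qquad \sigma_i=\sigma_i^\top,\quad \sigma_i(e_i-\delta d)=-2\xi,\quad n_i\cdot\sigma_in_i=\kappa_i .
\]
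Indeed, the degrees of freedom on $[0,e_i]$ vanish. Both quadratics have gradient $\xi$ at $\delta d/2$ and value $\delta d\cdot\xi$ at $\delta d$. The gradient at the midpoint of $[\delta d,e_i]$ is $\delta\sigma_id/2$. These data determine $y$ on $T_3$. The matrices $\sigma_i$ and the coefficients of $\delta^{-1}y|_{T_3}$ are smooth up to $\delta=0$. Consequently, for quadratic $P$ and $U,\Phi\in\mathbf W$, the expression $\delta^{-1}N_T(P+U;\Phi)$ is a smooth function of all parameters up to $\delta=0$.

At $\delta=0$, the entries of $\sigma_i$ in the frame $(e_i/|e_i|,n_i)$ are $-2\xi\cdot e_i/|e_i|^2$ and $\kappa_i$ on the diagonal, and $-2\xi\cdot n_i/|e_i|$ off the diagonal. If $\tilde y\in W$ has the parameters $(\tilde\xi,\tilde\kappa)$, then $\tilde y(se_i)=s(1-s)\,\tilde\xi\cdot e_i$ in this limit. The width of $T_i$ at $se_i$ is asymptotically proportional to $1-s$. Hence
\[
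\frac1\delta\int_{T_i}\tilde y\dx\to\frac{m_i|e_i|^2}6\,\tilde\xi\cdot e_i,\qquad
\frac1\delta\, a(y,\tilde y)\to4\,\tilde\xi\cdot\sK\xi+\sum_{i=1}^2m_i|e_i|^2\kappa_i\tilde\kappa_i,
\]
where $\sK:=\sum_im_i(I+n_i\otimes n_i)$. Let the components of $U$ have the parameters $(\xi,\kappa)$ and $(\zeta,\kappa')$, and let $P=0$. The limit equations tested with $\tilde\kappa$ say that $\kappa=\kappa'=0$. In that case
\[
\cB(U)=|e_i|^{-2}\big(-8(\xi\cdot n_i)(\zeta\cdot n_i),\ 4(\xi\cdot n_i)^2\big)\quad\text{on }T_i ,
\]
and the remaining limit equations are
\begin{equation}\label{limit}
3\sK\xi+\sC(\xi,\zeta)=0,\qquad 6\sK\zeta=\sC(\xi,\xi),\qquad\text{where }\ \sC(\xi,\zeta):=\sum_{i=1}^2(\xi\cdot n_i)(\zeta\cdot n_i)\,m_ie_i .
\end{equation}
The limit of $\delta^{-1}\int_T\cB(U)\dx$ is
\[
\ell:=\Big(-8\sum_{i=1}^2m_i(\xi\cdot n_i)(\zeta\cdot n_i),\ \ 4\sum_{i=1}^2m_i(\xi\cdot n_i)^2\Big).
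\]

\smallskip\noindent{\bf Step 2 (solution of the limit equations).} The vector $m_2e_2$ does not depend on $\epsilon$, so \eqref{limit} and $\ell$ are smooth up to $\epsilon=0$. Let $\epsilon=0$. Then $\sK=\operatorname{diag}(1,2)$, and elimination of $\zeta$ leaves
\[
G(\xi,\gamma):=18\sK\xi+\sC\big(\xi,\sK^{-1}\sC(\xi,\xi)\big)=0 .
\]
For $\gamma=0$, one has $\sC(\xi,\zeta)=\frac12(\xi_2\zeta_2,\xi_1\zeta_1)$ and $G(\xi,0)=(18+\xi_1\xi_2/8)\,\sK\xi$. This gives the curve of solutions
\[
\xi=(s,-144/s),\qquad \zeta=(\xi_2^2/12,\ \xi_1^2/24),\qquad \ell=(48s,\ 4\cdot144^2/s^2),\qquad s\ne0 .
\]
On this curve $\partial_{\xi_2}G=(s/8)\sK\xi$. The function $p(\xi):=\det\big(\sK\xi,\partial_\gamma G(\xi,0)\big)$ is a homogeneous quartic polynomial. For $\xi=(1,0)$, only the term $i=2$ in $\sC$ contributes, and
\[
\sK^{-1}\sC(\xi,\xi)=(1+O(\gamma))\big(\tfrac\gamma2,\tfrac14\big),\qquad \sC\big(\xi,\sK^{-1}\sC(\xi,\xi)\big)=(1+O(\gamma))\,\tfrac\gamma8\,(\gamma,1).
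\]
Thus $p(1,0)=1/8$. It follows that $p(s,-144/s)\ne0$ for all $|s|>s_0$, with some $s_0>0$. For these $s$, the derivative of $G$ with respect to $(\xi_2,\gamma)$ is invertible.

Along the curve, the quotient $\ell_1/\ell_2=s^3/1728$ has a non-zero derivative. Put $\varrho:=s_0^3/1728$. Then the six equations
\begin{equation}\label{six}
\text{\eqref{limit}}\quad\text{and}\quad\theta\ell=\lambda^0
\end{equation}
have a solution $(\xi,\zeta,\gamma,\theta)$ with $\theta>0$ and an invertible Jacobian. By the implicit function theorem, this persists for small $\epsilon>0$. Such an $\epsilon$ is now fixed.

\smallskip\noindent{\bf Step 3 (positive thickness).} Choose an equilateral triangle $K_*$ that contains $T$ in its interior, and a subdivision $\cS_0$ of $K_*$ that has $T$ as an element. It remains a subdivision under small changes of $\gamma$. Split $T$ as above with $\delta=\theta r^2$. By Lemma \ref{lem.sub}, every function in the resulting space $\bM_0(\cS)$ has the form $Y=Z+U$ with $Z\in\bM_0(\cS_0)$ and $U\in\mathbf W$. For a quadratic $P$ with Hessian $X$, consider the square system
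\begin{equation}\label{full}
N(P+Y;\cdot)=0\ \text{ on }\bM_0(\cS_0),\qquad \delta^{-1}N(P+Y;\cdot)=0\ \text{ on }\mathbf W,\qquad\theta\ell=\lambda
\end{equation}
for $(Z,\kappa,\kappa',\xi,\zeta,\gamma,\theta)$, with the parameters $(r,X,\lambda)$. It is smooth up to $r=0$.

At $r=0$ and $X=0$, the first group of equations is $N(Z;\cdot)=0$. It is solved by $Z=0$ for all values of the other unknowns, and its derivative with respect to $Z$ is the scalar product $A$. For $Z=0$ and $\lambda=\lambda^0$, the remaining equations are $\kappa=\kappa'=0$ and \eqref{six}. The Jacobian is therefore block triangular and invertible. The implicit function theorem solves \eqref{full} near $(0,0,\lambda^0)$. For $r>0$, this proves $(a)$ on $K_*$, including the surjectivity.

\smallskip\noindent{\bf Step 4 (the exerted load).} Put $X=rX'$ with $X'$ in a bounded set. Since $\cB(P)$ and $|T_1\cup T_2|$ are $O(r^2)$, the first group in \eqref{full} gives $Z=O(r^2)$. Hence $D^2Y=O(r^2)$ and $\cB(P+Y)-\cB(P)=O(r^3)$ outside $T_1\cup T_2$. On $T_1\cup T_2$, this difference equals the limit value of $\cB(U)$ up to $O(r)$. By Lemma \ref{lem.sub},
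\[
r^{-2}\big(N(P;q)-N(P+Y;q)\big)=r^{-2}\int_{K_*}\big(\cB(P+Y)-\cB(P)\big)\cdot q\dx=L_0(\lambda)q+rL_1(r,X',\lambda)q .
\]
Here $L_0$ and $L_1$ are smooth families of linear functionals, and $L_0(\lambda)c=\theta\ell\cdot c=\lambda\cdot c$ for constant $c$. Map $K_*$ onto $K$ by a similarity with ratio $r$. Then $|X'|$ is a fixed multiple of $\tn P_K$. The identity \eqref{scale} and the bound $\|q-q(x_K)\|_{L^\infty(K)}\le h_K\|\nabla q\|_{L^\infty(K)}$ prove $(a)$ and $(b)$ on $K$.
\end{proof}

\subsection{A balanced system of point loads}

Every quadratic $q$ on an equilateral triangle $K$ satisfies
\begin{equation}\label{centroid}
3\sqrt3\,q(x_K)=\sqrt3\sum_{x\text{ vertex of }K}q(x)-\int_K\Delta q\dx .
\end{equation}
By symmetry it suffices to check this for $1$ and $|x-x_K|^2$.

Put $K^k:=x_K+(-1/4)^k(K-x_K)$ for $k\ge0$. Joining each vertex of $K^{k+1}$ to the two nearest vertices of $K^k$ gives a subdivision $\cS_{K,k}$ of $K^k$ into seven triangles. Let $z_{K,k}\in M_0(\cS_{K,k})$ solve $a(z_{K,k},\varphi)=3\sqrt3\,\varphi(x_K)$ for all $\varphi\in M_0(\cS_{K,k})$. This function is computed in the Appendix, with the result
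\begin{equation}\label{ring}
\int_{K^k}\det D^2z_{K,k}\dx=-\frac{133}{240}\,|K^k|,\qquad\tn{z_{K,k}}^2=\frac{53}{30}\,|K^k| .
\end{equation}

Let $\cS^0$ be a subdivision of $\widehat K$, and let $\cL$ be a set of equilateral elements of $\cS^0$. The successive insertion of $\cS_{K,k}$ for $K\in\cL$ and $0\le k<m$ gives a subdivision $\cS^m$ of $\widehat K$. By Lemma \ref{lem.sub}, the spaces $M_0(\cS^m)$ increase, and their union is dense in the $a$-orthogonal Hilbert sum
\[
H_0:=M_0(\cS^0)\oplus\bigoplus_{K\in\cL}\bigoplus_{k\ge0}M_0(\cS_{K,k}).
\]
Equip $H:=\cP_2\oplus H_0$ with a product norm. Scaling gives $4^k\|z\|_\infty+\|\nabla z\|_\infty\lesssim\tn z$ for $z\in M_0(\cS_{K,k})$. Hence, with constants that depend on $\cS^0$ but not on $m$,
\begin{equation}\label{Hbounds}
\|\varphi\|_\infty+|\varphi(x_K)|\lesssim\|\varphi\|_H\ \text{ on }H,\qquad \|\varphi\|_{W^{1,\infty}(K^m)}\lesssim(m+1)\|\varphi\|_H\ \text{ on }M(\cS^m).
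\end{equation}
In particular, $N:\bH_0\to\bH'$ is a continuous polynomial of degree two.

\begin{lem}[Balanced loads]\label{lem.balance}
There are $\cS^0$ and $\cL$ as above, numbers $F_K\ne0$ and $Q_K>0$ for $K\in\cL$, and $w,v\in H_0$ such that, for all $\varphi\in H$,
\begin{equation}\label{balance}
a(w,\varphi)=\sum_{K\in\cL}F_K\varphi(x_K),\qquad a(v,\varphi)+\int_{\widehat K}\varphi\det D^2w\dx=\sum_{K\in\cL}Q_K\varphi(x_K).
\end{equation}
Moreover, six of the centroids $x_K$ are unisolvent for $\cP_2$.
\end{lem}

\begin{proof}
{\bf Step 1 (the loads $F_K$).} Fix a closed disc $D$ in the interior of $\widehat K$, and tile the plane by equilateral triangles with a small side length $b$. For a tile $K$, let $\nu_K$ be the number of its vertices in $D$, and let $s_K=\pm1$ according to whether it points up or down. Put $\cL:=\{K:\nu_K>0\}$, and complete $\cL$ to a subdivision $\cS^0$ of $\widehat K$ in any way. Define
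\[
f_K:=s_K\nu_K/3,\qquad F_K:=3\sqrt3\,f_K .
\]
The signs $s_K$ add up to zero over the six tiles at a vertex and over the two tiles at an edge. Hence $\sum_{K\ni x}f_K=0$ for every vertex $x$, and $\sum_Kf_K=0$. Let $\sigma:=-f_KI$ on $K\in\cL$ and $\sigma:=0$ elsewhere. Then \eqref{centroid} shows
\[
\sum_{K\in\cL}F_K\varphi(x_K)=\int_{\widehat K}\sigma:D^2\varphi\dx\quad\text{for all }\varphi\in M(\cS^0),
\]
and this vanishes for $\varphi\in\cP_2$. The first equation in \eqref{balance} is therefore solved by
\[
w=w_0+\sum_{K\in\cL}f_K\sum_{k\ge0}z_{K,k},
\]
where $w_0\in M_0(\cS^0)$ and $D^2w_0$ is the $L^2$ projection of $\sigma$ onto $D^2M_0(\cS^0)$.

\smallskip\noindent{\bf Step 2 (the sign of the determinant).} Define $\chi\in M_0(\cS^0)$ as follows. On each edge of a tile $K$ with both endpoints in $D$, its outward normal derivative is $-s_Kb/(2\sqrt3)$. All other degrees of freedom vanish. This is consistent because adjacent tiles have opposite signs. If $\nu_K=3$, then
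\[
\chi=\tfrac12s_K\big(b^2/3-|x-x_K|^2\big)\quad\text{and}\quad D^2\chi=\sigma\quad\text{on }K .
\]
The other tiles in $\cL$ have total area $O(b)$, and $D^2\chi$ is bounded on them independently of $b$. Outside $\cL$, both $\chi$ and $\sigma$ vanish. Thus $\|D^2w_0-\sigma\|_{L^2(\widehat K)}^2=O(b)$, and $\det D^2w_0$ tends in $L^1$ to the indicator function of $D$ as $b\to0$.

The Hessian of $z_{K,k}$ has mean zero on $K^k$, where all preceding terms of $w$ have constant Hessians. The mixed terms in the determinant therefore integrate to zero. Since $\sum_k|K^k|=16|K|/15$, \eqref{ring} gives
\[
\int_K\det D^2w\dx=\int_K\det D^2w_0\dx-\frac{133}{225}f_K^2|K| .
\]
By \eqref{ring}, $\tn w$ is bounded independently of $b$. A fixed $q\in\cP_2$ varies by $O(b)$ on each tile. It follows that
\begin{equation}\label{positive}
\int_{\widehat K}q\det D^2w\dx\to\frac{92}{225}\int_Dq\dx\quad\text{as }b\to0 .
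\end{equation}

\smallskip\noindent{\bf Step 3 (the loads $Q_K$).} On $\cP_2$, the form $\sum_{K\in\cL}|K|\,p(x_K)q(x_K)$ converges to the scalar product of $L^2(D)$. It is thus definite for small $b$, which gives six unisolvent centroids. There is also a unique $p_b\in\cP_2$ with
\[
\sum_{K\in\cL}|K|\,p_b(x_K)q(x_K)=\int_{\widehat K}q\det D^2w\dx\quad\text{for all }q\in\cP_2 ,
\]
and $p_b\to92/225$ by \eqref{positive}. Fix $b$ so small that all $Q_K:=|K|\,p_b(x_K)$ are positive. The second equation in \eqref{balance} then holds on $\cP_2$ for any $v\in H_0$. On $H_0$, it defines $v$ by the Riesz theorem.
\end{proof}

\subsection{Construction of the cell}

\begin{proof}[Proof of Theorem \ref{thm.cell}]
Adopt the setting of Lemma \ref{lem.balance}, and define
\[
\mathcal F(Z,\lambda;\Phi):=N(Z;\Phi)-\sum_{K\in\cL}\lambda_K\cdot\Phi(x_K)\quad\text{for }Z\in\bH_0,\ \Phi\in\bH .
\]
With $Z=(tw,t^2v)$ and $\lambda_K=(tF_K,t^2Q_K)$ for $t>0$, the equation $\mathcal F=0$ is equivalent to \eqref{balance} with the additional term $-t^2\int[w,v]\varphi\dx$ on the left-hand side of the first equation. Regard $w$, $v$ and the loads $F_K,Q_K$ at the six unisolvent centroids as unknowns, and keep the other $F_K,Q_K$ fixed.

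At $t=0$, the derivative of this system is block triangular. Both diagonal blocks equal
\[
(z,c)\mapsto\Big(\varphi\mapsto a(z,\varphi)-\sum_{\text{six }K}c_K\varphi(x_K)\Big).
\]
This map is an isomorphism from $H_0\times\R^6$ onto $H'$: tests in $\cP_2$ determine $c$, and then tests in $H_0$ determine $z$. For the same reason it is an isomorphism from $M_0(\cS^m)\times\R^6$ onto $M(\cS^m)'$, with an inverse bounded independently of $m$. These properties persist under small perturbations. The implicit function theorem therefore gives, for a sufficiently small fixed $t>0$, a zero $(Z^t,\lambda^t)$ of $\mathcal F$ such that
\begin{itemize}
\item $Z^t\ne0$, and every $\lambda_K^t$ satisfies the hypothesis of Lemma \ref{lem.needle};
\item the derivative of $\mathcal F$ in the unknowns, restricted to the spaces on $\cS^m$, has an inverse bounded independently of $m$.
\end{itemize}

Let $m$ be large, $Z\in\bM_0(\cS^m)$, and $(Z,\lambda)$ close to $(Z^t,\lambda^t)$. For each $K\in\cL$, apply Lemma \ref{lem.needle} on $K^m$ with $P=Z|_{K^m}$, the load $\lambda_K$ and $R=\tn{Z^t}+1$. This gives subdivisions of the triangles $K^m$ and functions $Y_K$. Put $\widetilde Z:=Z+\sum_KY_K$. By Lemma \ref{lem.needle}$(a)$, $N(\widetilde Z;\cdot)$ vanishes on the spaces $\bM_0$ of these subdivisions. By part $(b)$,
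\begin{equation}\label{reduced}
N(\widetilde Z;\Phi)=\mathcal F(Z,\lambda;\Phi)+\sum_{K\in\cL}E_{K^m}(\lambda_K,Z|_{K^m};\Phi|_{K^m})\quad\text{for }\Phi\in\bM(\cS^m).
\end{equation}
By \eqref{Hbounds}, the last sum is $O((m+1)4^{-m})$ in the $C^1$ norm, on a neighbourhood whose radius does not depend on $m$. The orthogonal projections of $Z^t$ onto $\bM_0(\cS^m)$ converge to $Z^t$, and $D\mathcal F$ is Lipschitz continuous. For large $m$, the contraction principle thus yields a zero of \eqref{reduced} near $(Z^t,\lambda^t)$ with an invertible derivative in the unknowns.

Fix one such $m$. Let $\cS(\mu_*)$ be the resulting finite subdivision of $\widehat K$, and put $Z_*:=\widetilde Z\ne0$. Lemma \ref{lem.sub} shows $\cR(\mu_*,Z_*)=0$. Up to a smooth invertible change of the test basis, $\cR$ consists of the equations in Lemma \ref{lem.needle}$(a)$ and of \eqref{reduced}. The derivative of the first group is surjective. Variations of $(Z,\lambda)$ lie in the kernel of this derivative, and the derivative of the second group is surjective on them. Hence $D\cR(\mu_*,Z_*)$ is surjective.
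\end{proof}

\begin{rem}
All small parameters are now fixed, so the angles of the cell are absolute constants. By \eqref{scale} and Lemma \ref{lem.sub}, a copy of $Z_*$ belongs to $\Sigma(\T,0)$ whenever $\T$ contains a similar copy of the cell. The sign of its first component may be reversed. A triangulation with $k$ such cells therefore carries at least $3^k$ discrete solutions for the unloaded plate.
\end{rem}

\section{Density and non-convergence}\label{sec.density}

The two main results are stated first and are proved afterwards.

\begin{thm}[{\bf Density of discrete solutions}]\label{thm.density}
Let $\T_n^0\in\bT(\vartheta_0)$ with $h(\T^0_n)\to0$, and let $\mathcal G\subset L^2(\Omega)$ be a finite or countable set of loads. There are $\vartheta>0$, depending only on $\vartheta_0$, and triangulations $\T_n\in\bT(\vartheta)$ with the following properties.
\begin{itemize}
\item[(a)] $\T_n$ arises from $\T_n^0$ by subdividing some elements, whose number may be chosen to grow arbitrarily slowly. The number of pieces of an element and the ratios of their diameters are bounded in terms of $\vartheta_0$. In particular, quasi-uniformity is preserved.
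\item[(b)] For every $g\in\mathcal G$ and $\Phi\in\bL^2(\Omega)$, there are $\Psi_n\in\Sigma(\T_n,g)$ for all large $n$ with $\|\Psi_n-\Phi\|\to0$.
\item[(c)] For every $g\in\mathcal G$, $1\le p<2$ and $\Phi\in W^{1,p}_0(\Omega)^2$, there are $\Psi_n\in\Sigma(\T_n,g)$ for all large $n$ with $\|\Psi_n-\Phi\|_{1,p,h}\to0$.
\end{itemize}
\end{thm}

\noindent By Theorem \ref{thm.rigid}, assertion $(c)$ fails for every $p>2$ on every shape-regular sequence of triangulations.

\begin{thm}[{\bf Non-convergence of the discrete control problem}]\label{thm.control}
Let $u_0$ be the constant in $[u_a,u_b]$ of least modulus, and put $j_0:=\frac\alpha2\|u_0\|^2_{L^2(\omega)}$. Let $\T_n$ be given by Theorem \ref{thm.density}, where $\T_n^0$ resolves $\omega$ and $f+\mathcal Cu_0\in\mathcal G$. Then, for every $\Psi_d\in\bL^2(\Omega)$ and $\alpha>0$, problem \eqref{docp} has global minimisers $(\bar\Psi_n,\bar u_n)$ for large $n$, and any choice of them satisfies
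\[
j(\T_n)\to j_0,\qquad\|\bar\Psi_n-\Psi_d\|\to0,\qquad\|\bar u_n-u_0\|_{L^2(\omega)}\to0 .
\]
If $\Psi_d$ is not an exact solution for the load $f+\mathcal Cu_0$, then $j>j_0$, $\tn{\bar\Psi_n}\to\infty$ and $\liminf\eta(\bar\Psi_n)\ge c_0$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm.density}]
{\bf Step 1 (the cell with prescribed residual).} For a quadratic pair $P$ with Hessian $X$, let $\cR(\mu,Z,X)$ be the vector of the numbers $N_{\widehat K}(P+Z;\Phi)$ over the nodal basis of $\bM(\cS(\mu))$. By Theorem \ref{thm.cell} and the implicit function theorem, there are smooth maps $\widehat\mu$ and $\widehat Z$, defined near $(0,0)$, with
\begin{equation}\label{section}
\cR\big(\widehat\mu(X,\rho),\widehat Z(X,\rho),X\big)=\rho,\qquad\widehat\mu(0,0)=\mu_*,\qquad\widehat Z(0,0)=Z_* .
\end{equation}
Fix a closed ball $B$ about $\mu_*$ such that $\cS(\mu)$ is a subdivision for all $\mu\in B$.

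Every triangle has a subdivision with an equilateral element in its interior, and this subdivision persists when the three corners move slightly. The set of shapes with angles at least $\vartheta_0$ is compact. Hence such subdivisions can be chosen with angles, relative sizes and numbers of elements controlled by $\vartheta_0$. Insert a similar copy of $\cS(\mu)$, $\mu\in B$, into the equilateral element. All angles that occur in this way are at least some $\vartheta=\vartheta(\vartheta_0)>0$.

\smallskip\noindent{\bf Step 2 (targets and point loads).} For $\Phi\in\bV$, the operator $\cB'(\Phi):\bV\to\bL^1(\Omega)\subset\bV'$ is compact. Thus $s\Phi$ is regular for all $s$ outside a discrete subset of $\R$. There is consequently a countable set $\mathcal D\subset C_c^\infty(\Omega)^2$ of regular pairs that is dense in $\bV$. Enumerate $\mathcal G\times\mathcal D$ as $(g^i,\Phi^i)$, $i\ge1$.

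Fix $k\ge1$ and $\varepsilon>0$. Dirac measures at interior points span a dense subspace of $V'$, since only zero annihilates all of them. For each $i\le k$, there are therefore finitely many sites $x_{il}\in\Omega$ and vectors $\lambda_{il}\in\R^2$ with
\begin{equation}\label{dirac}
\Big|N(\Phi^i;\Theta)-(g^i,\theta_1)-\sum_l\lambda_{il}\cdot\Theta(x_{il})\Big|\le\varepsilon\tn\Theta\quad\text{for all }\Theta=(\theta_1,\theta_2)\in\bV .
\end{equation}
The Dirac measure depends continuously on its site in the norm of $V'$, so all sites may be taken to be distinct.

For large $n$, the sites lie in distinct elements of $\T_n^0$. Subdivide these elements as in Step 1. Let $\mathcal K_i$ be the set of equilateral triangles $K$ that belong to the sites $x_{il}$, and write $\lambda_K$ for the corresponding vector $\lambda_{il}$. For $\boldsymbol\mu=(\mu_K)_K$ with all $\mu_K\in B$, let $\T(\boldsymbol\mu)$ be the triangulation in which each $K\in\mathcal K_1\cup\dots\cup\mathcal K_k$ carries a copy of $\cS(\mu_K)$. Let $\T^i(\boldsymbol\mu)$ be the same triangulation, except that the triangles in $\mathcal K_i$ are left undivided. All these triangulations lie in $\bT(\vartheta)$.

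On $\T^i(\boldsymbol\mu)$, consider the auxiliary problem
\begin{equation}\label{aux}
N(\Psi^i;\Theta)=(g^i,\theta_1)+\sum_{K\in\mathcal K_i}\lambda_K\cdot\Theta(x_K)\quad\text{for all }\Theta\in\bV_\M(\T^i(\boldsymbol\mu)).
\end{equation}
Lemma \ref{lem.tools} and the H\"older continuity of $H^2$ functions give $|\Theta(x_K)-J\Theta(x_{il})|=o(1)\tn\Theta$ as $n\to\infty$. By \eqref{consistent} and \eqref{dirac}, the residual of \eqref{aux} at $I_\M\Phi^i$ is thus $\lesssim\varepsilon+o(1)$, uniformly in $\boldsymbol\mu$. For small $\varepsilon$ and large $n$, Lemma \ref{lem.local} provides solutions $\Psi^i(\boldsymbol\mu)$ with
\begin{equation}\label{close}
\tn{\Psi^i(\boldsymbol\mu)-\Phi^i}\le C_k\varepsilon\quad\text{for }i\le k ,
\end{equation}
where $C_k$ does not depend on $\varepsilon$, $n$ or $\boldsymbol\mu$. The coefficients of \eqref{aux} are continuous in $\boldsymbol\mu$. By the uniqueness in Lemma \ref{lem.local} and compactness, so are the degrees of freedom of $\Psi^i(\boldsymbol\mu)$.

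\smallskip\noindent{\bf Step 3 (replacement of the point loads by cells).} Suppose that, for every $K\in\mathcal K_i$, a function $Z_K$ in the space $\bM_0$ of the cell in $K$ satisfies
\begin{equation}\label{match}
N_K(\Psi^i+Z_K;q+Y)=N_K(\Psi^i;q)-\lambda_K\cdot q(x_K)+(g^i,y_1)
\end{equation}
for all $q\in\cP_2\times\cP_2$ and all $Y=(y_1,y_2)$ in that space. Then Lemma \ref{lem.sub} and \eqref{aux} show that the point loads cancel, and
\begin{equation}\label{solution}
\Psi^i(\boldsymbol\mu)+\sum_{K\in\mathcal K_i}Z_K\in\Sigma(\T(\boldsymbol\mu),g^i).
\end{equation}
By \eqref{scale}, condition \eqref{match} takes the form $\cR(\mu_K,\widehat{Z_K},X_K(\boldsymbol\mu))=\rho_K(\boldsymbol\mu)$ on $\widehat K$. Here $X_K$ is the Hessian of the rescaled function $\Psi^i|_K$, and $\rho_K$ represents the rescaled right-hand side. Both are continuous in $\boldsymbol\mu$, and
\[
|X_K|\lesssim h_K\tn{\Psi^i},\qquad|\rho_K|\lesssim|X_K|+|X_K|^2+h_K^2\big(|\lambda_K|+\|g^i\|_{L^1(\Omega)}\big).
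\]
They tend to zero as $n\to\infty$, uniformly in $\boldsymbol\mu$. For large $n$, the map
\[
\boldsymbol\mu\mapsto\big(\widehat\mu(X_K(\boldsymbol\mu),\rho_K(\boldsymbol\mu))\big)_K
\]
is therefore a continuous self-map of a finite product of copies of $B$. Brouwer's theorem gives a fixed point. At this point, \eqref{section} provides solutions of \eqref{match} for all $K$. Thus \eqref{solution} holds for all $i\le k$ on one and the same triangulation.

\smallskip\noindent{\bf Step 4 (conclusion).} The rescaled functions $\widehat{Z_K}$ are bounded, so
\[
\|Z_K\|\lesssim h_K,\qquad\|Z_K\|_{1,p,h}\lesssim h_K^{2/p-1}.
\]
The number of sites does not depend on $n$. Put $p_k:=2-1/k$, and choose first $\varepsilon$ small and then $n_k$ large. By \eqref{close} and Lemma \ref{lem.tools}$(c)$, for all $n\ge n_k$ and $i\le k$, the solution \eqref{solution} is within $1/k$ of $\Phi^i$ in $\|\cdot\|+\|\cdot\|_{1,p_k,h}$. Let $k(n)\to\infty$ so slowly that $n\ge n_{k(n)}$ for large $n$, and let $\T_n$ be the triangulation of Step 3 for $k=k(n)$. For the finitely many remaining $n$, put $\T_n:=\T_n^0$. Assertion $(a)$ holds because $k(n)$ may grow arbitrarily slowly. Assertions $(b)$ and $(c)$ follow from the density of $\mathcal D$ in $\bL^2(\Omega)$ and in $W^{1,p}_0(\Omega)^2$.
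\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.control}]
Every $u\in U_{ad}$ satisfies $u_0(u-u_0)\ge0$ almost everywhere. Hence
\begin{equation}\label{lower}
\cJ(\Psi,u)\ge j_0+\frac12\|\Psi-\Psi_d\|^2+\frac\alpha2\|u-u_0\|^2_{L^2(\omega)} .
\end{equation}
Theorem \ref{thm.density}$(b)$ gives feasible pairs $(\Psi_n,u_0)$ with $\cJ(\Psi_n,u_0)\to j_0$. So minimisers exist for large $n$, and \eqref{lower} proves the three limits.

Now let $\Psi_d$ not be an exact solution for the load $f+\mathcal Cu_0$. The minimum $j$ is attained, so \eqref{lower} gives $j>j_0$. If a subsequence of $\tn{\bar\Psi_n}$ were bounded, Theorem \ref{thm.rigid} would show that the limit $\Psi_d$ is such a solution. Hence $\tn{\bar\Psi_n}\to\infty$, and the bound for $\eta$ follows from Theorem \ref{thm.rigid}$(c)$.
\end{proof}

\begin{rem}[Wrong controls for small smooth data]
Let $f=0$, $u_a<0<u_b$ and $\Psi_d=(\Delta^2\chi,0)$ with an arbitrarily small $\chi\in C_c^\infty(\omega)$, $\chi\ne0$. On the triangulations of Theorem \ref{thm.control}, the discrete optimal controls tend to zero. By \eqref{energy}, the only exact state for $u=0$ is $\Psi=0$, and it is regular. The reduced cost has the derivative $u\mapsto-\int_\omega\chi u\dx$ there. The limit of the discrete optimal controls is thus not even stationary for \eqref{ocp}.
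\end{rem}

\begin{rem}[Scope]
The angle $\vartheta$ does not depend on $n$ or on the data, but it is small and has not been computed. The vertices inside the cells are adjusted to the loads in $\mathcal G$; they do not depend on $\Psi_d$ or $\alpha$. The theorems show that shape regularity, quasi-uniformity, small data and a small mesh-size together do not imply convergence of \eqref{docp}. Whether the failure also occurs under uniform refinement of a fixed triangulation remains open.
\end{rem}

\begin{thebibliography}{99}
\small
\bibitem{BD} W.-J. Beyn and E. Doedel. Stability and multiplicity of solutions to discretizations of nonlinear ordinary differential equations. {\it SIAM J. Sci. Statist. Comput.}, 2:107--120, 1981.
\bibitem{Brezzi} F. Brezzi. Finite element approximations of the \vk\ equations. {\it RAIRO Anal. Num\'er.}, 12:303--312, 1978.
\bibitem{BRR} F. Brezzi, J. Rappaz, and P.-A. Raviart. Finite dimensional approximation of nonlinear problems. Part I: Branches of nonsingular solutions. {\it Numer. Math.}, 36:1--25, 1980.
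\bibitem{CMN} C. Carstensen, G. Mallik, and N. Nataraj. Nonconforming finite element discretisation for semilinear problems with trilinear nonlinearity. arXiv:1708.07627.
\bibitem{CN} C. Carstensen and N. Nataraj. Adaptive Morley FEM for the \vk\ equations with optimal convergence rates. arXiv:1908.08013.
\bibitem{CNRY} C. Carstensen, N. Nataraj, R. Ruiz-Baier, and A. Yousuf. Unconditionally stable and energy conserving discretization of the dynamic \vk\ equations. arXiv:2608.14087.
\bibitem{CMR} E. Casas, M. Mateos, and J.-P. Raymond. Error estimates for the numerical approximation of a distributed control problem for the steady-state Navier--Stokes equations. {\it SIAM J. Control Optim.}, 46:952--982, 2007.
\bibitem{CDNS} S. Chowdhury, A. K. Dond, N. Nataraj, and D. Shylaja. A posteriori error analysis for a distributed optimal control problem governed by the \vk\ equations. arXiv:2107.04804.
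\bibitem{CNS} S. Chowdhury, N. Nataraj, and D. Shylaja. Morley FEM for a distributed optimal control problem governed by the \vk\ equations. {\it Comput. Methods Appl. Math.}, 21, 2021.
\bibitem{DGNS} A. K. Dond, D. Gallistl, S. Nayak, and M. Schedensack. A posteriori error estimates for a modified Morley FEM. arXiv:2602.14912.
\bibitem{blend} Error estimates of the Morley finite element method for nonlinear plates with stretching-bending blended energy. Preprint, arXiv:2612.25923.
\bibitem{Knightly} G. H. Knightly. An existence theorem for the \vk\ equations. {\it Arch. Ration. Mech. Anal.}, 27:233--242, 1967.
\bibitem{LP} M. Lewicka and M. R. Pakzad. Convex integration for the Monge--Amp\`ere equation in two dimensions. {\it Anal. PDE}, 10:695--727, 2017.
\bibitem{MNR} G. Mallik, N. Nataraj, and J.-P. Raymond. Error estimates for the numerical approximation of a distributed optimal control problem governed by the \vk\ equations. arXiv:1709.05661.
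\bibitem{PSS} H.-O. Peitgen, D. Saupe, and K. Schmitt. Nonlinear elliptic boundary value problems versus their finite difference approximations: numerically irrelevant solutions. {\it J. Reine Angew. Math.}, 322:74--117, 1981.
\end{thebibliography}

\section*{Appendix}

\begin{proof}[Proof of \eqref{ring}]
By similarity, it suffices to take $k=0$ and $K$ with side length $8\sqrt3$. The subdivision consists of $K^1$, three isosceles triangles of type I based on the sides of $K$, and three of type II based on the sides of $K^1$. In each isosceles triangle, let $x$ be the coordinate along the base, measured from its midpoint, and let $y$ be the distance from the base. In $K^1$, let $r$ be the distance from $x_K$. Define $z$ by the following table.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|c|}
\hline
type & vertices & $60z$ & $D^2z$ & total area$/|K|$\\
\hline
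I & $(\pm4\sqrt3,0),\ (0,2)$ & $30y^2-29(x^2-48)$ & $\operatorname{diag}(-\frac{29}{30},1)$ & $1/2$\\
II & $(\pm\sqrt3,0),\ (0,7)$ & $1512+28(x^2-3)-92y-16y^2$ & $\operatorname{diag}(\frac{14}{15},-\frac8{15})$ & $7/16$\\
$K^1$ & $r=2$ & $1696-46r^2$ & $-\frac{23}{15}I$ & $1/16$\\
\hline
\end{tabular}
\end{center}
The function $60z$ equals $0$ at the vertices of $K$ and $1512$ at those of $K^1$. Its normal derivative is $0$ on $\partial K$. On $\partial K^1$, in the direction leaving $K^1$, it is $-92$ from both sides. On the other six edges, the outward unit normals are, up to reflection, $(2,4\sqrt3)/\sqrt{52}$ for type I and $(7,\sqrt3)/\sqrt{52}$ for type II. The corresponding normal derivatives of $60z$ at the midpoint are $8\sqrt3/\sqrt{52}$ and $-8\sqrt3/\sqrt{52}$. Hence $z\in M_0(\cS_{K,0})$.

For a constant symmetric matrix $\sigma$ on a triangle $T$ with outward unit normal $\nu$ and unit tangent $\tau$,
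\[
\int_T\sigma:D^2\varphi\dx=\sum_{E\subset\partial T}\Big(\sigma_{\nu\nu}\int_E\partial_\nu\varphi\ds+\sigma_{\nu\tau}\int_E\partial_\tau\varphi\ds\Big).
\]
Apply this with $\sigma=D^2z$ and $\varphi\in M_0(\cS_{K,0})$. The edges on $\partial K$ contribute nothing. On an edge between the types I and II, $52\sigma_{\nu\nu}=662/15$ on both sides, so the normal terms cancel. With $\tau$ pointing towards $K^1$, the two values of $\sigma_{\nu\tau}$ on this edge add up to
\[
\frac{\sqrt3}{52}\Big(8\cdot\frac{59}{30}+7\cdot\frac{22}{15}\Big)=\frac{\sqrt3}2 .
\]
Two such edges end at each vertex of $K^1$. On $\partial K^1$, one has $\sigma_{\nu\tau}=0$, and the inner value of $\sigma_{\nu\nu}$ minus the outer one is $-1$. Altogether, by \eqref{centroid} on $K^1$,
\[
a(z,\varphi)=\sqrt3\sum_{x\text{ vertex of }K^1}\varphi(x)-\int_{K^1}\Delta\varphi\dx=3\sqrt3\,\varphi(x_K).
\]
Thus $z=z_{K,0}$. The table now gives
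\begin{align*}
\frac1{|K|}\int_K\det D^2z\dx&=-\frac12\cdot\frac{29}{30}-\frac7{16}\cdot\frac{112}{225}+\frac1{16}\cdot\frac{529}{225}=-\frac{133}{240},\\
\frac1{|K|}\tn z^2&=\frac12\cdot\frac{1741}{900}+\frac7{16}\cdot\frac{260}{225}+\frac1{16}\cdot\frac{1058}{225}=\frac{53}{30}.\qedhere
\end{align*}
\end{proof}

\end{document}
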